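# Small-Data, Large-Scale Optimization with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many uncertain parameters and a fixed amount of data on each, the parameters cannot be learned. For linear objectives, one can often still match the best policy in a class. We ask whether this survives when a second-stage linear program is solved after demand is revealed. We consider $n$ independent demands, at most $n$ resources with bounded shadow prices, Gaussian or Poisson data, and policies that are uniformly continuous in the data. When total supply is $O(n)$, we completely classify recourse matrices by how many resources an activity may consume and produce. In three families, the per-item gap to the best-in-class oracle falls below any fixed tolerance with exponentially high probability, for policy classes of entropy $o(n)$ and any number of activities. In every other case there are instances on which no method matches the better of two policies. We also prove the positive result for minimum-cost flow recourse on $n$ nodes and $n$ arcs, with arbitrary capacities, costs and supplies. The constants in our guarantees are far too large for practical use.

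*Key words:* Small-data, large-scale regime. Two-stage stochastic programming. Best-in-class policies. Network flows.

## 1. Introduction

Many decisions based on scarce data are only the first move. Consider two examples.

**Stocking Slow-Moving Products:** A retailer places inventory after seeing a few sales per product and region. Orders are later filled by substitution, transshipment or assembly, so the value of one unit depends on every other stock level and demand.

**Positioning Supplies after a Disruption:** A planner positions supplies using rough estimates of local need. Once needs are known, supplies move over roads whose capacities differ by orders of magnitude.

Gupta and Rusmevichientong (2021), henceforth GR, formalized the regime of many parameters with bounded precision. They showed that the full-information optimum is out of reach, but that a best-in-class oracle can be matched in certain problems with linear objectives. They noted that their model does not cover their own inventory and routing applications, and proposed nonlinear problems as a next step. We study the standard nonlinear model for such applications:

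$$\mathrm R^n:\qquad \max_{x\in\mathcal X}\ V(x)\equiv\frac1n\Big(\mathbb E\,Q\big(h(x)+T(x)\xi\big)-c(x)\Big).$$

Here $Q$ is the value of a linear program, and the law of the demand $\xi\in\mathbb R^n$ depends on an unknown vector $\mu$. GR's bias correction acts on one coordinate at a time, whereas $Q$ couples all coordinates.

**Our Contributions and Main Results:** We classify second stages by the signs in the columns of the recourse matrix. Under the assumptions of Section 2 and with total supply $O(n)$, the oracle of a stable policy class of entropy $o(n)$ can be matched in three cases (Theorem 4.2):

1. Every activity touches at most two resources.
2. Every activity either converts one resource into another or only consumes, from a bounded number of resources.
3. Every activity either converts one resource into another or only produces, into a bounded number of resources.

These cases include transportation, assemble-to-order and network revenue management with short itineraries. No conditioning or weak coupling is required.

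The list is complete (Theorem 4.3). For example, allowing activities that split one input into two outputs is enough to leave a constant gap. This happens with two Lipschitz policies, and with any fixed number of past observations of each Poisson demand.

For minimum-cost flow on $n$ nodes and $n$ arcs, we remove all bounds on supplies and capacities (Theorem 5.1). The same relaxation is impossible for packing with three resources per activity (Proposition 5.2).

**Relationship to Prior Work:** Gupta et al. (2021) extend GR to broader weakly coupled problems. Their two-stage example fixes all decisions before uncertainty is revealed, so its objective remains linear. Chen et al. (2025) obtain near-optimal rates for separable selection, and Gupta and Kallus (2022) treat separable nonlinear problems. We know of no published best-in-class guarantee in this regime for general non-separable recourse.

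The closest classifications come from property testing. Bhattacharyya and Yoshida (2013) and Chen et al. (2016) relate sublinear-query testing of constraint satisfaction to near-unanimity operations, and the former prove that Horn constraints are hard. Our boundary has the same algebraic form. Their testers read exact values and need only find one violation, whereas we must estimate an optimal value from noisy data. Sparsifiers for stochastic packing (Assadi et al. 2019, Dughmi et al. 2022) resemble Lemma B.2, but assume a known product distribution. Other borrowed tools are credited where they are used.

## 2. Formulation of the Two-Stage Problem

The recourse matrix $W$ has at most $n$ rows (resources) and finitely many columns (activities). Positive entries are inputs and negative entries are outputs. Given rewards $r$ and capacities $u$, let

$$Q(b)=\max_{0\le y\le u}\ r^\top y-\|(Wy-b)^+\|_1 .$$

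Shortages can thus be covered at unit price, which caps shadow prices at one. We assume $Q$ is finite. If $u=\infty$, duality gives

$$Q(b)=\min_{p\in\mathcal P}b^\top p,\qquad \mathcal P=\{p:\ 0\le p\le 1,\ W^\top p\ge r\}.\tag{2.1}$$

The set $\mathcal X$ and the maps $h,T,c$ are known and need not be convex. GR's linear problem is the case $W=\mathrm{Id}$, $r=\mathbf 1$, $h=0$, $c=0$, $T(x)=\operatorname{diag}(x)$.

**Assumption 2.1 (Data and Demand)** Each $\mu_j$ lies in a known compact interval $I$. The estimates $\hat\mu_j$ are independent, with known $\nu_j\ge\nu_{\min}>0$. Either $\hat\mu_j\sim\mathcal N(\mu_j,1/\nu_j)$ for all $j$, or $\nu_j\hat\mu_j\sim\text{Poisson}(\nu_j\mu_j)$ for all $j$. The demands $\xi_j\sim F(\mu_j)$ are independent of each other and of the data. The known laws $F(\mu)$ have finite means and are Lipschitz in $\mu$ in the 1-Wasserstein distance.

**Assumption 2.2 (Bounded Reach)** Each column of $T(x)$ has at most $C$ nonzero entries, each of magnitude at most $C$.

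Throughout, constants may depend on $C,I,\nu_{\min},F$, the family of instances, and any tolerance or modulus under discussion. They never depend on $n$ or the instance. Using entrywise norms, define

$$\operatorname{dist}(x,x')=\tfrac1n\big(\|h(x)-h(x')\|_1+\|T(x)-T(x')\|_1\big).$$

**Definition 2.3 (Stable Class)** A policy class $\{x(\theta,\cdot):\theta\in\Theta\}$ is *stable* if, for all $\theta,m,m'$,

$$\operatorname{dist}(x(\theta,m),x(\theta,m'))\le\omega(\|m-m'\|_1/n),$$

where $\omega$ is nondecreasing and $\omega(0+)=0$. We write $\mathsf N(\eta)$ for the $\eta$-covering number of $\Theta$ under $\sup_m\operatorname{dist}(x(\theta,m),x(\theta',m))$.

**Definition 2.4 (Learnable Family)** A family of instances is *learnable* if for every $\epsilon>0$ and $\omega$ there are positive constants $\eta,c_1,c_2$ with the following property. For every instance and every class with modulus $\omega$, some randomized data-driven choice $\hat\theta$ satisfies, for all $\mu\in I^n$,

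$$\mathbb P\Big\{\sup_{\theta\in\Theta}V(x(\theta,\hat\mu))-V(x(\hat\theta,\hat\mu))>\epsilon\Big\}\le c_1\mathsf N(\eta)e^{-c_2n}.\tag{2.2}$$

The supremum is GR's oracle, which sees both $\mu$ and the realized data.

**Example 2.5 (Shrinkage with Regularization)** Let $\mathcal X\subseteq[0,C]^n$ be convex and compact, $c$ convex and continuous, $T$ constant, and $h$ affine and $C$-Lipschitz in $\ell_1$. Project each $\hat\mu_j$ onto $I$ and shrink it toward a fixed point of $I$ with weight $\tau/(\nu_j+\tau)$. Plug the result into $V$, subtract $\Gamma\|x\|_2^2/(2n)$, and maximize. Let $\tau\in[0,\tau_{\max}]$ and $0<\Gamma_{\min}\le\Gamma\le\Gamma_{\max}$.

Moving the parameters by $t$, or the data by $tn$ in $\ell_1$, changes the objective uniformly by $O(t)$. By strong concavity the maximizer moves by $O(\sqrt{tn})$ in $\ell_2$. The class is therefore stable, with $\mathsf N(\eta)=O(\eta^{-4})$.

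## 3. Selecting Policies from Weak Observations

GR show that cross-validation can fail because removing a sample changes the policy. Gaussian and Poisson data can instead be *thinned*, so that only a tiny fraction of each precision is held out (Neufeld et al. 2024). Stable policies barely change, but the held-out data are extremely noisy. The question becomes whether $Q$ can be estimated from arbitrarily weak information.

Let $\Sigma\subset\mathbb R$ be finite and let $z\in\Sigma^n$ be hidden. A *look of strength* $\delta$ reports, independently for each $j$, the symbol $z_j$ with probability $\delta$ and a uniformly random symbol otherwise. Different looks are independent given $z$.

**Definition 3.1 (Estimable Family)** A family is *estimable* if the following holds for every $\Sigma$, every sequence of positive strengths $\delta_1,\delta_2,\dots$, and every $\epsilon>0$. For each instance and each $x$, a bounded number of these looks determines $Q(h(x)+T(x)z)$ within $\epsilon n$, with failure probability at most $c_1e^{-c_2n}$ for every $z$.

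**Theorem 3.2 (From Estimation to Selection)** *Under Assumptions 2.1 and 2.2, every estimable family is learnable. Moreover, for each fixed $\delta\in(0,1)$, the bound (2.2) holds without stability if the selected policy and the oracle are both run on thinned data with precisions $(1-\delta)\nu_j$.*

See Appendix A for the proof.

## 4. A Classification of Recourse Matrices

A column has *type* $(k_+,k_-)$ if it has at most $k_+$ positive and at most $k_-$ negative entries. For a finite set $\mathcal T$ of types, let $\mathfrak F(\mathcal T)$ be the family of instances in which $u=\infty$, every column has a type in $\mathcal T$, and $\|h(x)\|_1\le Cn$ for all $x$.

**Definition 4.1 (Tame Types)** The set $\mathcal T$ is *tame* if at least one of the following holds:

1. Every type has $k_++k_-\le2$.
2. Every type has $k_-=0$ or $\max(k_+,k_-)\le1$.
3. Every type has $k_+=0$ or $\max(k_+,k_-)\le1$.

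**Theorem 4.2 (Tame Recourse Is Learnable)** *Under Assumptions 2.1 and 2.2, if $\mathcal T$ is tame, then $\mathfrak F(\mathcal T)$ is estimable and hence learnable.*

**Theorem 4.3 (All Other Types Fail)** *Suppose $\mathcal T$ is not tame, and fix an integer $S\ge1$. Let demands be Poisson, with $I=[0,1]$ and $S$ past observations of each. There are $C$ and $\epsilon_0>0$ such that, for arbitrarily large $n$, some instance in $\mathfrak F(\mathcal T)$ and two policies with modulus $\omega(t)=Ct$ have the following property. Every data-driven policy $\hat x$, in the class or not, satisfies*

$$\sup_{\mu\in I^n}\ \mathbb E\Big[\max_{\theta\in\{0,1\}}V(x(\theta,\hat\mu))-V(\hat x)\Big]\ge\epsilon_0 .$$

*The instance has $O(n)$ activities, a polytope $\mathcal X$, affine $h$ and $c$, and constant $T$. The same conclusion holds for Gaussian data of any fixed precision when $\xi=\mu$.*

### 4.1. Proof Outline

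The proof of Theorem 4.2, in Appendix B, is column generation with prices that cannot be seen.

**1) Short Certificates (Lemma B.1):** Tameness implies that infeasible price bounds always contain a conflict of bounded size.

**2) Finding Hidden Conflicts (Lemma B.2):** Weak looks suffice to build a sparse list containing many disjoint conflicts, although we cannot tell which entries they are.

**3) Improving a Recourse Rule:** We maintain a solution as a function of the hidden demands. Each component depends on boundedly many demands, so the solution's value can be estimated. Each round adds those listed conflicts that are actually present.

The proof of Theorem 4.3, in Appendix C, hides one bit in the demand rates by iterated secret sharing (Shamir 1979). The data reveal almost nothing about this bit. The second stage receives the data through the first-stage decision, receives one more demand sample, and decodes it.

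## 5. Capacitated Networks

With large capacities, a change in demand can travel arbitrarily far and meet many shared bottlenecks. Theorem 4.2 does not cover this case.

**Theorem 5.1 (Minimum-Cost Flow Recourse Is Learnable)** *Let $W$ be the node–arc incidence matrix of a directed graph with at most $n$ nodes and $n$ arcs, and let $u$, $r$ and $h$ be arbitrary. Under Assumptions 2.1 and 2.2, this family is estimable and hence learnable.*

The proof is in Appendix D. After suitable looks, distinct neighborhoods are weakly dependent under any prior. We show that flows then need to deviate only boundedly from one fixed reference flow. The reason is that prices on heavily used arcs can be frozen at little cost.

Bounded column size alone does not give such a result.

**Proposition 5.2 (Packing Needs the Supply Bound)** *If the condition $\|h(x)\|_1\le Cn$ is dropped, the conclusion of Theorem 4.3 holds for $\mathcal T=\{(3,0)\}$.*

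## 6. Conclusion and Future Directions

Best-in-class learning extends to broad families of two-stage problems, and Theorems 4.2 and 4.3 locate its limit in terms of column signs. Our results establish possibility only. We give no useful rates, and the estimator behind Theorem 5.1 comes from a minimax argument. We leave open the full-data oracle for unstable policies, and networks with many more than $n$ capacitated arcs.

## Appendix A: Proofs of the Results in Section 3

We write *w.h.p.* for "with probability at least $1-c_1e^{-c_2n}$, for every $z$." A family of functions on $\Sigma^n$ is *local* if it has $O(n)$ uniformly bounded members, each member depends on boundedly many coordinates, and each coordinate influences boundedly many members. Functions chosen using earlier looks are fixed when a fresh look is drawn.

**Lemma A.1 (Estimating Local Functions)** *Split a local family with values in $[-1,1]$ into groups of at most $N$ members. Suppose each member depends on at most $D$ coordinates, and each coordinate influences at most $D$ members of any one group. One look of strength $\delta$ estimates each group sum with mean absolute error at most $D(2/\delta)^D\sqrt N$. The total absolute error exceeds its mean by at most $\epsilon n$ w.h.p.*

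*Proof:* If $o_j$ is the report, put $O_j(\alpha)=\big(\mathbb I(o_j=\alpha)-(1-\delta)/|\Sigma|\big)/\delta$. Then $\mathbb EO_j(\alpha)=\mathbb I(z_j=\alpha)$ and $\|O_j\|_1\le2/\delta$. If $g$ depends on the coordinates $J$, then

$$\hat g=\sum_{\alpha\in\Sigma^J}g(\alpha)\prod_{j\in J}O_j(\alpha_j)$$

is unbiased and bounded by $(2/\delta)^D$. It is independent of all but $D^2$ members of its group, which gives the first claim. The total error has bounded differences in the reports, so McDiarmid's inequality gives the second. ∎

Taking one group, the sum of any local family can be estimated within $\epsilon n$ w.h.p.

**Lemma A.2 (Simulating Looks)** *Fix $s,\epsilon>0$, and let $U$ be $\mathcal N(\mu,1/s)$ or $\mathrm{Poisson}(s\mu)$, with $\mu\in I$. There are a finite set $\Sigma$, laws $P_\mu$ on $\Sigma$ within Wasserstein distance $\epsilon$ of $F(\mu)$, and strengths $\delta_t>0$ such that the following holds. For every $R$, a randomized function of $U$ has the law of $R$ looks at a single symbol drawn from $P_\mu$.*

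*Proof:* Clip $\xi$ to a large interval, round it randomly and without bias to a fine grid $\Sigma$, and mix in a little of the uniform law. This gives strictly positive probability vectors, continuous in $\mu$ and within $\epsilon/2$ of $F(\mu)$.

As in Cai and Low (2011), approximate their entries uniformly by polynomials in $\mu$. These have unbiased polynomial estimators. Truncate the estimators at a high level and adjust one so that they sum to one. We obtain $\psi(U)\in\mathbb R^\Sigma$ with $\sum_\alpha\psi_\alpha=1$ and $\|\psi\|_1\le A$, such that $P_\mu=\mathbb E_\mu\psi$ is a probability vector of the required accuracy.

Let $\delta_t=2^{-t}/(2A|\Sigma|)$, and let $K_t(o|\alpha)$ be the channel of look $t$. Given $U$, output $(o_1,\dots,o_R)$ with probability $\sum_\alpha\psi_\alpha(U)\prod_tK_t(o_t|\alpha)$. These numbers sum to one. They are nonnegative because $\big||\Sigma|^R\prod_tK_t-1\big|\le1/A$. Averaging over $U$ gives the required law. ∎

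*Proof of Theorem 3.2:* Write $J(x)=\frac1n\mathbb EQ(h(x)+T(x)\xi)$. Since $Q$ is 1-Lipschitz in $\ell_1$, $J$ is Lipschitz for $\operatorname{dist}$.

Add and subtract Gaussian noise, or split counts binomially. This writes $\hat\mu=(1-\delta)\hat\mu'+\delta\hat\mu''$, where $\hat\mu'$ and $\hat\mu''$ are independent data with precisions $(1-\delta)\nu_j$ and $\delta\nu_j$. Thin $\hat\mu''$ further to the common precision $\delta\nu_{\min}$.

Fix $x$. By Lemma A.2, $\hat\mu''$ simulates looks at a vector $z\sim\bigotimes_jP_{\mu_j}$, from which we estimate $Q(h(x)+T(x)z)$. By Assumption 2.2 and McDiarmid's inequality, this quantity is exponentially concentrated about its mean. That mean is within $C^2\epsilon n$ of $nJ(x)$. Hence $J(x)$ is estimated within $O(\epsilon)$, with exponentially small failure probability.

Condition on $\hat\mu'$ and apply this to $x(\theta,\hat\mu')$ for each $\theta$ in an $\epsilon$-net. A union bound gives estimates of $J(x(\theta,\hat\mu'))$ within $O(\epsilon)$ for all $\theta$. Subtract the known cost and choose an $\epsilon$-maximizer. After rescaling $\epsilon$, this proves the second claim.

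The differences $\hat\mu_j-\hat\mu_j'$ are independent, centered and uniformly sub-exponential, with variance $O(\delta)$ for $\delta\le1/2$. By Bernstein's inequality, $\|\hat\mu-\hat\mu'\|_1=O(\sqrt\delta\,n)$ except with exponentially small probability. For a stable class, choose $\delta$ so small that all policies then move by at most $\epsilon$. The same estimates now apply to $J(x(\theta,\hat\mu))$, which proves the first claim. ∎

## Appendix B: Proof of Theorem 4.2

Let $k\ge2$ bound the number of nonzeros per column. A *price bound* is an inequality $p_i\le\gamma$ or $p_i\ge\gamma$. The next lemma uses the near-unanimity argument of Baker and Pixley (1975).

**Lemma B.1 (Short Certificates)** *If $\mathcal T$ is tame, every finite set of price bounds that is infeasible in $\mathcal P$ has an infeasible subset of size at most $k$.*

*Proof:* In case 2 of Definition 4.1, take the coordinatewise second largest of $k+1$ points of $\mathcal P$. We check that it lies in $\mathcal P$. Single-variable inequalities are preserved. An inequality with one coefficient of each sign reads $p_i\ge\phi(p_j)$ with $\phi$ increasing, so order statistics preserve it. For an inequality with at most $k$ positive coefficients and no negative ones, discard one maximizing point for each of its variables. Some point remains, and the second largest dominates it on those variables.

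In case 3 use the second smallest. In case 1 take $k=2$; the median is then both the second largest and the second smallest.

Suppose a minimal infeasible set has more than $k$ bounds. For each of $k+1$ of them, choose a point violating only that bound. Every bound holds for all but at most one of these points, so it holds for their combination. This is a contradiction. ∎

For the next lemma, let $\mathcal V$ be a set of at most $C_0n$ *sites*. Each site has a nonempty *footprint* of at most $k$ resources, and each resource lies in at most $C_0$ footprints. Site $v$ is *active* if $t_v(z)=1$, where $(t_v)$ is a local family of indicators.

An *edge* is a nonempty set of at most $d$ sites whose combined footprint has size at most $k$. It is active if all its sites are. A *packing* is a set of active edges with disjoint footprints. Let $\operatorname{pk}(E)$ be the largest size of a packing in the edge family $E$.

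A family is *sparse* if each resource meets boundedly many of its edges. In a sparse family $E'$, color the edges with boundedly many colors so that overlapping edges differ, and pack greedily by color. The indicators of this *greedy packing* form a local family. It is maximal, so its size is at least $\operatorname{pk}(E')/k$.

**Lemma B.2 (Finding Hidden Packings)** *For any edge family $E$ and $\epsilon\in(0,1)$, boundedly many looks yield a sparse $E'\subseteq E$ with $\operatorname{pk}(E)\le k\operatorname{pk}(E')+\epsilon n$ w.h.p.*

*Proof:* We induct on $d$, for all site systems at once. For $d=1$, take $E'=E$. For $d\ge2$ we prove the following.

*Claim.* Boundedly many looks yield a sparse $E'$ such that, w.h.p., $\operatorname{pk}(E)\ge\epsilon n$ implies $\operatorname{pk}(E')\ge\epsilon'n$. Here $\epsilon'>0$ depends only on $\epsilon,k,d,C_0$.

Given the claim, repeatedly apply it, add the greedy packing of its output to the current packing $M$, and deactivate all sites meeting $M$. Activity remains a local family. Since $|M|\le C_0n$, the remaining packing number is below $\epsilon n$ after $\lceil kC_0/\epsilon'\rceil+1$ rounds. Then $\operatorname{pk}(E)\le k|M|+\epsilon n$, so the union of the outputs works.

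We prove the claim by an energy argument in the style of Trevisan et al. (2009). Put $\theta=\epsilon/(6C_0)$ and $\kappa=\theta^d\epsilon/(12d)$. Given a guess $m\in[0,1]^{\mathcal V}$ for $t$, do the following.

1. Let $U=\{v:m_v\ge\theta\}$. Choose a maximal family $L\subseteq E$ of $d$-site edges inside $U$ such that two edges share at most one site and every site lies in at most $N$ edges. The constant $N$ is chosen below.
2. Let $E_1$ consist of the edges that have fewer than $d$ sites or contain a pair covered by an edge of $L$. Treat each covered pair as a new site, active when both members are. Edges of $E_1$ then have at most $d-1$ sites. Induction with accuracy $\epsilon/6$ gives a sparse $E_1'$.
3. Order the sites. With a fresh look, form estimates $\hat G_v\in[0,1]$ of

$$G_v=\frac1N\sum_{e\in L:\,v\in e}\ \prod_{v'\in e,\,v'<v}t_{v'}\prod_{v'\in e,\,v'>v}m_{v'} .$$

The sets $e\setminus\{v\}$ in this sum are disjoint. Lemma A.1 therefore gives $\mathbb E|\hat G_v-G_v|=O(N^{-1/2})$, with a constant independent of $N$. Reserve the look first, then choose $N$ so that $\|\hat G-G\|_1\le2\kappa n$ w.h.p.

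The guess has two children, $m+(\kappa/C_0)\mathbf 1_{\mathcal V\setminus U}$ and $m-(\kappa/C_0)\hat G$, both clipped to $[0,1]^{\mathcal V}$. Starting from $m=0$, explore this binary tree to depth $\lceil C_0^2/\kappa^2\rceil+1$. Output the union of all the families $L$ and $E_1'$.

Fix a packing of size at least $\epsilon n$ and a guess $m$. By maximality of $L$, each edge of the packing falls in one of three cases, and some case contains at least $\epsilon n/3$ edges.

*Case 1: the edges lie in $E_1$.* Then $\operatorname{pk}(E_1')\ge\epsilon n/(6k)$.

*Case 2: the edges have a site outside $U$.* Then $\langle t-m,\mathbf 1_{\mathcal V\setminus U}\rangle\ge\epsilon n/3-\theta C_0n\ge\kappa n$.

*Case 3: the edges have a site of degree $N$ in $L$.* Then $|L|\ge\epsilon nN/(3d)$, so $\sum_{e\in L}\prod_{v\in e}m_v\ge4\kappa nN$. If at least $\kappa nN$ edges of $L$ are active, then $\operatorname{pk}(L)\ge\kappa n/(kC_0)$, because each edge meets at most $kC_0N$ edges. Otherwise, telescoping $\prod m_v-\prod t_v$ gives $\langle m-t,G\rangle\ge3\kappa n$, and so $\langle m-t,\hat G\rangle\ge\kappa n$.

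Thus either this guess produces a packing of size $\epsilon'n$, where $\epsilon'=\min\{\epsilon/(6k),\kappa/(kC_0)\}$, or one child lowers $\|t-m\|_2^2$ by at least $\kappa^2n/C_0$. This quantity starts at no more than $C_0n$, so the second alternative cannot persist to the bottom of the tree. ∎

*Proof of Theorem 4.2:* Fix $x$. Add copies of prices, constrained to be equal, and divide the coefficients in (2.1) among them. We may then assume there are $O(n)$ coefficients $b_i(z)$, each either a constant in $[-1,1]$ or of the form $T_{ij}z_j$. The conclusion of Lemma B.1 still holds, since a bound on a copy is a bound on the original.

Let $\beta=(b^+,b^-)\in\mathbb R_+^m$, where $m=O(n)$, and let

$$\mathcal U=\{\pi\in\mathbb R^m:\pi\ge(p,\mathbf 1-p)\text{ for some }p\in\mathcal P\}.$$

Then $Q=Q^*-\sum_ib_i^-$, where $Q^*=\min_{\pi\in\mathcal U}\beta^\top\pi$. Lemma A.1 handles the sum, so it remains to estimate $Q^*$.

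Let $1/\epsilon$ be an integer. Sites are pairs $(i,\gamma)$ with $\gamma\in\{0,\epsilon,\dots,1\}$ and footprint $\{i\}$. A *conflict* $e$ is a set of at most $k$ sites $(i,\gamma_i)$, with distinct $i$, whose bounds $\pi_i\le\gamma_i$ are infeasible in $\mathcal U$. Separation gives a vector $a_e\ge0$ supported on its footprint, with $\|a_e\|_1=1$ and

$$a_e^\top\pi\ge\rho_e\equiv a_e^\top\gamma\qquad\text{for all }\pi\in\mathcal U.$$

Let $A$ have columns $a_e$. For $y\ge0$ define

$$f(y)=\rho^\top y-\frac1{2\epsilon}\|(Ay-\beta)^+\|_2^2,\qquad \pi(y)=\frac{(Ay-\beta)^+}{\epsilon}.$$

Evaluating the valid inequalities at a minimizer in $[0,1]^m$ gives $\rho^\top y\le Q^*+\|(Ay-\beta)^+\|_1$. Hence $f\le Q^*+\epsilon m/2$. Also $\nabla f=\rho-A^\top\pi(y)$, and direct substitution gives

$$f(y)=\beta^\top\pi(y)+\tfrac\epsilon2\|\pi(y)\|_2^2+y^\top\nabla f(y).\tag{B.1}$$

Declare $(i,\gamma)$ active if $\pi_i(y)\le\gamma-\epsilon$. Every active conflict has $\nabla_ef\ge\epsilon$. Call $y$ *final* if $y^\top\nabla f\ge-\epsilon n$ and every packing of conflicts has size at most $\epsilon n$.

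For final $y$, take a maximal packing and set $\pi'_i=1$ on its footprint. Elsewhere round $\pi_i(y)+\epsilon$ up to a multiple of $\epsilon$ and cap it at one. If $\pi'\notin\mathcal U$, Lemma B.1 gives a conflict among the coordinates with $\pi_i'<1$. That conflict is active and disjoint from the packing, which is impossible. So $\pi'\in\mathcal U$, and (B.1) yields

$$Q^*\le\beta^\top\pi'\le\beta^\top\pi(y)+O(\epsilon n)\le f(y)+O(\epsilon n).$$

We now generate a binary tree of functions $y(z)$, starting from zero. The children of $y$ are $(1-s)y$ and $y+s\mathbf 1_M$. Here $M(z)$ is the greedy packing in the family given by Lemma B.2 with accuracy $\epsilon/2$. By induction, each $y$ is a local family supported on a sparse set of conflicts, so that lemma applies.

If $y$ is not final, then w.h.p. one of the two directions has derivative at least $\kappa n$, where now $\kappa=\epsilon^2/(2k^2)$. Choose a constant $\Lambda$ such that $\Lambda\kappa n/2$ exceeds the $O(n)$ upper bound on $f$, and explore to depth $\lceil\Lambda/s\rceil$. Throughout the tree, $\|Ay\|_\infty\le\Lambda+1$. The good step therefore gains at least

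$$s\kappa n-s^2(\Lambda+1)^2m/(2\epsilon)\ \ge\ s\kappa n/2$$

for a small constant $s$. Since $f(0)=0$, some node of the tree is final w.h.p.

Each $f(y(z))$ is the sum of a local family. Estimate them all by Lemma A.1 and return the largest estimate. Its error is $O(\epsilon n)$ w.h.p., with an implied constant independent of $\epsilon$. ∎

## Appendix C: Proofs of Theorem 4.3 and Proposition 5.2

We first treat type $(1,2)$ with Poisson data.

**The code.** Put $\lambda=(\ln2)/S$ and $\varrho=1-e^{-\lambda}$. Let $q$ be a large power of two depending on $S$. Put $d=\lfloor(1/2+\varrho/4)q\rfloor$ and $q_t=2^{t-1}q$.

Build a tree of arbitrary height, with $N$ leaves. A level-1 node, called a *block*, has $q$ leaves indexed by $\mathbb F_q$. A level-$(t+1)$ node has $q_t$ children indexed by $\mathbb F_{q_t}$. A *labeling* gives leaves symbols in $\mathbb F_q$, level-$t$ nodes symbols in $\mathbb F_{q_t}$, and the root the symbol 0 or 1, subject to two rules:

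- The leaves of a block with symbol $\alpha$ list the values of a polynomial of degree less than $d$ whose $X^{d-1}$ coefficient is $\alpha$.
- The children of a level-$(t+1)$ node with symbol $\alpha$ list the values of $f_0+f_1(\alpha)X+f_2(\alpha)X^2$. Here $f_0$ is free and $\alpha\mapsto(f_1,f_2)$ is a fixed injection into $\mathbb F_{q_t}^2$.

Distinct polynomials of degree at most two agree at no more than two points. So labelings with different roots differ on a fraction at least $\prod_t(1-2/q_t)\ge1/2$ of the blocks.

An *item* is a pair (leaf, symbol). Identify a labeling with the indicator vector $a$ of its $N$ items. Draw $a^*$ by choosing the root symbol $\alpha^*$ and all free coefficients uniformly and independently. Set $\mu=\lambda a^*$.

**Secrecy.** The data reveal each leaf's symbol independently with probability $1/2$, and carry no other information. Call a block *exposed* if at least $d-1$ of its leaves are revealed. Call a higher node exposed if at least two of its children are.

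Condition on the set of revealed leaves. The revealed symbols below an unexposed node have a law that does not depend on that node's symbol. For a block, this holds because any $d-1$ leaf symbols are independent and uniform. For a higher node it follows by induction, since at most one child is exposed and that child's symbol is uniform.

For large $q$, a block is exposed with probability at most $q^{-3}$. Since $\frac12q_t^2\cdot q_t^{-6}\le q_{t+1}^{-3}$, the root is also exposed with probability at most $q^{-3}$.

**The instance.** A decision consists of $x\in[0,1]^{\text{items}}$ and weights $\beta_0,\beta_1\ge0$ with $\beta_0+\beta_1=1$. The cost is $2\sum_jx_j$. The rows are as follows.

- Each item $j$ has a row that no activity uses, with right side $(4/\varrho)(x_j-\xi_j)$.
- Each pair $(v,\alpha)$ of a node and a symbol has a row. Its right side is $-x_j-\xi_j$ if the pair is item $j$, $N\beta_\alpha$ if $v$ is the root, and zero otherwise.

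For each allowed list of child symbols under $(v,\alpha)$, require $p_{v,\alpha}$ to be at least the average of the corresponding child prices. Implement each such requirement by a binary tree of inequalities $p_i\ge(p_j+p_l)/2$, using extra rows with right side zero. These inequalities are columns of type $(1,2)$.

Each block needs boundedly many rows and columns. Level $t+1$ needs $O\big(Nq_t^3/(q_1\cdots q_t)\big)$, which is summable in $t$. So we may take $n=O(N)$, adding unused demands, and the instance lies in $\mathfrak F(\{(1,2)\})$.

For a vector $p$ indexed by items, let $M_\alpha(p)$ be the maximum of $a^\top p$ over labelings with root $\alpha$. Given item prices $p$, the least feasible root prices are $M_\alpha(p)/N$. For integer $\xi_j\ge0$ we have $(\xi_j-x_j)^+=\xi_j-x_j\mathbb I(\xi_j\ge1)$. Hence, up to a term that does not depend on the decision,

$$nV(x,\beta)=\sum_jx_j(4a_j^*-2)+\mathbb E\min_{0\le p\le1}\Big\{\sum_\alpha\beta_\alpha M_\alpha(p)-(x+\xi)^\top p\Big\}.\tag{C.1}$$

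Both policies choose $x^0_j=\min(1,S\hat\mu_j)$. Policy $\alpha$ sets $\beta_\alpha=1$. They are Lipschitz, as required. Let $(\hat x,\hat\beta)$ be any data-driven decision.

**Deviating from $x^0$ gains little.** By (C.1),

$$nV(\hat x,\hat\beta)-nV(x^0,\hat\beta)\le\sum_j\Big[(\hat x_j-x^0_j)(4a_j^*-2)+|\hat x_j-x_j^0|\Big].$$

If $x_j^0=1$, then $a_j^*=1$ and the term is nonpositive. If $x_j^0=0$, the term equals $\hat x_j(4a_j^*-1)$. In an unexposed block its posterior mean is nonpositive, because an unrevealed leaf has a uniform symbol and $q\ge4$. An exposed block contributes at most $3q$. The expected total is thus at most $3q^{-3}N$.

**The wrong root is costly.** Let $\zeta_j=\mathbb I(x_j^0+\xi_j\ge1)$. Each $M_\alpha$ is nondecreasing and 1-Lipschitz in each coordinate, so at $x=x^0$ the minimum in (C.1) is attained at $p=\zeta$. Policy $\alpha^*$ therefore beats $(x^0,\hat\beta)$ by

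$$\tfrac1n\,\hat\beta_{1-\alpha^*}\ \mathbb E_\xi\big[M_{\alpha^*}(\zeta)-M_{1-\alpha^*}(\zeta)\big].$$

Since $\zeta\le a^*$, we have $M_{\alpha^*}(\zeta)=\|\zeta\|_1$. Each leaf contributes to $\zeta$ independently with probability $(1+\varrho)/2$. Call a block *rich* if at least $d+\varrho q/8$ of its leaves contribute. For large $q$ this fails with probability at most $q^{-3}$.

A labeling with the wrong root has the wrong polynomial on at least half the blocks. It misses at least $\varrho q/8$ entries of $\zeta$ in each such block that is rich. By secrecy, $\mathbb E\hat\beta_{1-\alpha^*}\ge(1-q^{-3})/2$. So $n$ times the expected gap is at least

$$\frac{\varrho N}{32}(1-q^{-3})-\frac{\varrho N}8q^{-3}-3Nq^{-3}\ \ge\ \frac{\varrho N}{40}$$

for large $q$. Some fixed $\mu$ attains this average.

**Gaussian data with $\xi=\mu$.** Keep the code for $S=1$. Drop $x$ and the unused rows, and give item $j$ the right side $-\xi_j/\lambda'$, where $\mu=\lambda'a^*$. For a small constant $\lambda'$, the $q$ possible laws of one leaf's data share a common component of mass $1/2$. The data can then be simulated from the revelation experiment above, so secrecy persists. The wrong root loses at least $(q-d)N/(2q)$.

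**Other types.** If $\mathcal T$ has a type with $k_+,k_-\ge1$ and $k_++k_-\ge3$, it allows $(1,2)$ or $(2,1)$. Otherwise, failure of conditions 2 and 3 in Definition 4.1 gives $(0,2)$ and $(2,0)$. Failure of condition 1 then gives $(0,3)$ or $(3,0)$.

Types $(2,0)$ and $(0,3)$ express $p_i\ge(p_j+p_l)/2$ through a new price $p_{i'}$ with right side zero:

$$p_i+p_{i'}\ge1,\qquad p_{i'}+(p_j+p_l)/2\le1 .$$

The substitution $p\mapsto\mathbf 1-p$, $b\mapsto-b$ exchanges $k_+$ and $k_-$. It changes $Q$ by $-\sum_ib_i$, which is an affine function of the decision plus a term independent of it. Absorbing the former in $c$ covers the remaining cases. ∎

*Proof of Proposition 5.2:* Take the instance for $\{(3,0),(0,2)\}$. Replace each inequality $p_i+p_{i'}\le1$ by $p_i+p_{i'}\ge1$, and add $H(p_i+p_{i'}-1)$ to the objective of (2.1). This changes $h$ and $c$ by constants.

As $H\to\infty$, the value increases to the value with all these inequalities tight. That is the original value, since raising $p_{i'}$ costs nothing. By monotone convergence and Dini's theorem, $V$ converges uniformly on $\mathcal X$ for each of the finitely many $\mu$ used. Take $H$ large. ∎

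## Appendix D: Proof of Theorem 5.1

### D.1. Normalization

Fix $x$. Replace each node by a path of copies, joined in both directions by uncapacitated arcs of zero reward. Give each copy at most one original arc and one entry of $T$. Copies must have equal prices, so $Q$ is unchanged.

After scaling $h,T,u$ by a constant, the supplies $s=Tz$ satisfy $\|s\|_\infty\le1$. Since $z$ takes finitely many values, we may replace infinite capacities by large finite ones. Write $\nabla_ep=p_{\text{head}(e)}-p_{\text{tail}(e)}$. Then

$$Q(b)=\min_{0\le p\le1}\ b^\top p+\sum_eu_e(r_e+\nabla_ep)^+ .$$

Let $(y^0,p^0)$ be primal and dual optimal for $b=h$. Substitute $p=p^0+\pi$ and pass to the residual network of $y^0$, whose capacities we again call $u_e$. By complementary slackness its reduced costs satisfy $c_e\ge0$, and $Q(h+s)=Q(h)+s^\top p^0+G(s)$, where

$$G(s)=\min_\pi\ \sum_i\big(s_i\pi_i+g_i(\pi_i)\big)+\sum_eu_e(\nabla_e\pi-c_e)^+ .\tag{D.1}$$

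Here $g_i(t)=(h-Wy^0)_i\,t\ge0$ on $[-p_i^0,1-p_i^0]$, and $g_i=\infty$ elsewhere.

From now on $W$ refers to the residual network, whose degrees are at most 10. Enlarging $n$ by a constant factor and adding isolated nodes, we may assume it has $n$ nodes and at most $n$ arcs.

### D.2. Concentration under Weak Dependence

A function $\phi_v$ is *$R$-local* if $|\phi_v|\le1$ and it depends only on supplies within distance $R$ of $v$. For a finitely supported law of $s$, define

$$\operatorname{Coh}(R,M)=\frac1n\sup\ \sum_{J}\mathbb E\Big|\sum_{v\in J}(\phi_v-\mathbb E\phi_v)\Big| .$$

The supremum is over $R$-local functions and collections of disjoint $M$-node groups $J$.

**Proposition D.1 (Concentration of the Flow Value)** *For every sequence $(M_R)$ and $\epsilon>0$ there is $R_0$ such that the following holds. If $n\ge R_0$ and $\operatorname{Coh}(R,M_R)\le1/R$ for all $R\le R_0$, then $\mathbb E|Q-\mathbb EQ|\le\epsilon n$.*

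*Proof:* Otherwise take a sequence of counterexamples with $R_0\to\infty$. "Eventually" and $o(n)$ refer to this sequence. Fix $\theta\in(0,1)$. We show that, along a subsequence, $\mathbb E|Q-\mathbb EQ|=O(\theta n)$ with an absolute constant. For small $\theta$ this is a contradiction.

Add $\theta t^2/2$ to each $g_i(t)$, which changes $G$ by at most $\theta n/2$.

**Step 1: Optimal flows.** The primal form of (D.1) is

$$G(s)=\max_{0\le y\le u}\ \sum_if_i\big(s_i-(Wy)_i\big)-c^\top y,\qquad f_i(t)=\min_{t'}\{tt'+g_i(t')\}.$$

Each $f_i$ is concave, with $-|t|\le f_i(t)\le0$. Let $y(s)$ be an optimal flow of least $\ell_1$ norm. Comparison with $y=0$ gives $c^\top y\le n$.

The flow is acyclic, so it decomposes into simple paths from nodes with $(Wy)_i>0$ to nodes with $(Wy)_j<0$. If a path had both $(Wy)_i>s_i$ and $(Wy)_j<s_j$, we could reduce it without loss. Hence the total path mass is at most $\|s\|_1\le n$. Put $w=\mathbb Ey(s)$.

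**Step 2: Flows near a reference.** Let $G_\Lambda(a,s)\le G(s)$ be the value under the extra constraint $\|y-a\|_\infty\le\Lambda$. Let $V_\Lambda=\max_a\mathbb EG_\Lambda(a,s)\in[-n,0]$, and fix a maximizing $a$. Convex duality gives

$$V_\Lambda=\min_{\pi(\cdot),\,\rho(\cdot):\ \mathbb E\rho=0}\mathbb E\Big[\sum_i\big(s_i\pi_i+g_i(\pi_i)\big)+\sum_e\big(u_e(\nabla_e\pi-\rho_e-c_e)^++\Lambda|\rho_e|\big)\Big].\tag{D.2}$$

For each $s$, the optimal $\pi^\Lambda(s)$ is the unique minimizer of (D.1) with its arc terms replaced by

$$\max\{y_e(\nabla_e\pi-c_e):0\le y_e\le u_e,\ |y_e-a_e|\le\Lambda\}.$$

This defines $\pi^\Lambda$ on all of $[-1,1]^n$.

Subtract $\gamma(y_e-a_e)^2/2$ inside each maximum. By strong convexity, the minimizer moves by $O(\Lambda\sqrt{\gamma n/\theta})$ in $\ell_2$. The arc terms now have a $(20/\gamma)$-Lipschitz gradient. Proximal gradient descent from zero therefore converges geometrically, at a rate depending only on $\gamma\theta$, and its $R$th iterate is $R$-local. Thus for each $\Lambda$ and $\eta>0$, $\pi^\Lambda$ is uniformly within $\eta n$ in $\ell_1$ of $R$-local functions, where $R=R(\Lambda,\eta,\theta)$.

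By the envelope theorem,

$$G_\Lambda(a,s)-G_\Lambda(a,0)=\int_0^1s^\top\pi^\Lambda(ts)\,dt,$$

which is within $\eta n$ of a sum of $R$-local functions. Partition all but fewer than $M_R$ nodes into groups, and apply the hypothesis with $R$ large. This gives $\mathbb E|G_\Lambda-V_\Lambda|=o(n)$. The term $s^\top p^0$ concentrates in the same way. Since $G\ge G_\Lambda$, it remains to find a fixed $\Lambda$ with $\mathbb EG\le V_\Lambda+O(\theta n)$ eventually.

**Step 3: Few prices fluctuate together.** Pass to a subsequence on which $V_\Lambda/n$ converges for each integer $\Lambda$. The limits are bounded and nondecreasing in $\Lambda$. For $\Lambda\ge\Lambda_0$, strong convexity in (D.2) gives

$$\tfrac\theta2\,\mathbb E\|\pi^\Lambda-\pi^{\Lambda_0}\|_2^2\le V_\Lambda-V_{\Lambda_0}.\tag{D.3}$$

Write $\pi=\pi^\Lambda$, $\tilde\pi=\pi-\mathbb E\pi$ and $d(i,j)=\mathbb E|\tilde\pi_i-\tilde\pi_j|$. Call $i$ *volatile* if $\mathbb E|\tilde\pi_i|>2\theta$. We claim:

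> (∗) For each $\eta>0$ there is $\eta'>0$ such that, for all large $\Lambda$, eventually the following holds. At most $\eta n$ volatile nodes lie within $d$-distance $\theta/2$ of any set of at most $\eta'n$ nodes.

Choose $\Lambda_0$ large. By (D.3) and Step 2, for every $\Lambda\ge\Lambda_0$ we eventually have $\mathbb E\|\pi-\phi\|_1\le\eta\theta n/8$ for $R$-local functions $\phi$. Here $R\ge4/(\eta\theta)$ does not depend on $\Lambda$. Disjoint groups of size $M_R$ therefore satisfy

$$\sum_J\mathbb E\Big|\sum_{i\in J}\tilde\pi_i\Big|\le\eta\theta n/2 .$$

Greedily remove groups of $M_R$ volatile nodes with diameter at most $\theta$. Each contributes at least $\theta M_R$, so at most $\eta n/2$ nodes are removed. Every ball of radius $\theta/2$ retains fewer than $M_R$ volatile nodes. This proves (∗) with $\eta'=\eta/(2M_R)$.

**Step 4: Heavily used nodes have a small net.** Put $\sigma_e=\mathbb E(\nabla_e\pi-\rho_e-c_e)^+$ and $\tau_e=\mathbb E|\rho_e|$. Since $V_\Lambda\le0$ and $\mathbb E\rho=0$,

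$$\sum_i\mathbb Eg_i(\pi_i)+\sum_e(u_e\sigma_e+\Lambda\tau_e)\le n,\qquad \mathbb E\nabla_e\pi-c_e\le\sigma_e.\tag{D.4}$$

Let $\ell_e=2(\sigma_e+c_e)-\mathbb E\nabla_e\pi\ge0$. Step 1 gives $w\le u$, $c^\top w\le n$ and $\|Ww\|_1\le2n$, so $\sum_ew_e\ell_e\le6n$. The $d$-length of an arc satisfies $d(e)\le2\mathbb E|\nabla_e\pi|\le2\ell_e+4\tau_e$. Hence

$$\sum_e\min(w_e,\kappa)\,d(e)\le13n\qquad\text{whenever }\Lambda\ge4\kappa.\tag{D.5}$$

Call a node *$K$-heavy* if it meets an arc with $w_e>K$, where $1\le K\le\Lambda/4$. Consider the undirected subgraph of arcs with $w_e>\sqrt K$. By (D.5) its total length is at most $13n/\sqrt K$.

Let $J$ be a component containing an arc with $w_e>K$. Every flow path through that arc starts in $J$ or enters it. So $K$ is at most $10\sqrt K|J|$ plus the expected path mass starting in $J$. Summing, there are at most $11n/\sqrt K$ such components.

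A walk around a spanning tree, as in Padilla et al. (2018), shows that a component of length $\ell$ has a $\theta/4$-net of size at most $1+8\ell/\theta$. Thus all $K$-heavy nodes lie within $\theta/4$ of a set of at most $115n/(\theta\sqrt K)$ nodes.

**Step 5: A cheap cut.** Put $N=\lceil156/\theta^2\rceil$ and $K_1=1$. Given $K_j$, let $\eta_j=\theta/(30K_j+3)$, and take $\eta_j'$ from (∗). Choose $K_{j+1}\ge K_j$ with $115/(\theta\sqrt{K_{j+1}})\le\eta_j'$. Set $\kappa=K_{N+1}$. None of these depends on $\Lambda$, which we now take large.

Consider the subgraph on the volatile nodes, with undirected capacities $w$. Let each node supply at most one unit, and let the $\kappa$-heavy nodes be sinks. Suppose there is a flow of value $\theta n$. Decompose it into paths stopped at their first sink; these use only arcs with $w_e\le\kappa$. Let $v_j$ be the first $K_j$-heavy node of a path.

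By (D.5), for some $j\le N$ the flow-weighted sum of $d(v_j,v_{j+1})$ is at most $13n/N$. So paths with $d(v_j,v_{j+1})>\theta/4$ have mass at most $\theta n/3$.

On every other path, $v_j$ is within $\theta/2$ of the net for $K_{j+1}$. By (∗), it is one of at most $\eta_jn$ nodes. A path either starts at $v_j$ or reaches it through an arc with $w_e\le K_j$. Each node therefore serves as $v_j$ for mass at most $10K_j+1$, and these paths also have mass at most $\theta n/3$. This is a contradiction.

By max-flow min-cut, the volatile nodes split into sets $A$ and $Z$, with no $\kappa$-heavy node in $Z$, such that

$$|A|+\sum_{e\text{ between }A\text{ and }Z}w_e\le\theta n.\tag{D.6}$$

**Step 6: Freezing prices.** For a random variable $X$ with mean $m$, define $t_\pm$ by $\mathbb E(X-t_+)^+=\mathbb E(t_--X)^+=\theta$. Let $\mathsf LX$ be $X$ clipped to $[\min(t_-,m),\max(t_+,m)]$. If $\mathbb E|X-m|\le2\theta$, then $\mathsf LX=m$. Otherwise equal masses are clipped from the two ends.

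Thus $\mathsf L$ preserves means, moves $X$ by at most $2\theta$ in $L^1$, and does not increase expectations of convex functions. It also preserves order and commutes with adding constants. Following Crandall and Tartar (1980),

$$\mathbb E(\mathsf LX-\mathsf LX')^+\le\mathbb E\big[\mathsf L\max(X,X')-\mathsf LX'\big]=\mathbb E(X-X')^+.\tag{D.7}$$

We must also handle arcs with small mean flow and rare large flows. For $i\in Z$, let $Y_i$ be the largest flow $y_e(s)$ on an incident arc. Then $\mathbb EY_i\le10\kappa$, so $\sum_HH\,\mathbb P(Y_i>H)\le20\kappa$, where $H$ runs over powers of two.

Hence one of the first $\lceil20\kappa/\theta\rceil$ powers $H\ge10\kappa/\theta$ makes $B(s)=\{i\in Z:Y_i>H\}$ satisfy

$$H\,\mathbb E|B|\le\theta n,\qquad \mathbb P(i\in B)\le\theta\ \text{ for all }i.$$

Take $\Lambda$ larger than all these candidates for $H$. Define $\pi_i'=\mathsf L\pi_i$ for $i\in Z\setminus B(s)$, and $\pi_i'=\mathbb E\pi_i$ otherwise. By the definition of $f_i$,

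$$G(s)\le\sum_i\big(s_i\pi_i'+g_i(\pi'_i)\big)+\sum_ey_e(s)\,(\nabla_e\pi'-c_e).$$

For the node terms, $\mathbb E\|\pi'-\pi\|_1\le6\theta n$ and $\mathbb Eg_i(\pi_i')\le(1+\theta)\mathbb Eg_i(\pi_i)$. Each arc term falls in one of four cases.

- *Neither end is in $Z\setminus B$.* The term is at most $u_e\sigma_e$, by (D.4). If the arc has an end in $Z$, this case has probability at most $\theta$. Otherwise it is the only case.
- *One end is in $Z\setminus B$ and the other in $A$.* The term is at most $2y_e$. By (D.6), the expected total is at most $2\theta n$.
- *One end is in $Z\setminus B$ and the other in $B$.* The term is at most $2H$, for an expected total of at most $20\theta n$.
- *Otherwise,* $y_e\le\min(u_e,H)$ and both ends carry $\mathsf L\pi$. By (D.7), the expected contribution is at most $\min(u_e,H)(\sigma_e+\tau_e)\le u_e\sigma_e+\Lambda\tau_e$.

Summing and using (D.2) and (D.4) gives $\mathbb EG\le V_\Lambda+O(\theta n)$. ∎

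### D.3. Completing the Proof

We use a version of the observation that a random amount of extra data weakens posterior dependence (Montanari 2008).

Put $\epsilon_R=2^{-R}/(10R)$. Let $\mathsf H_R$ bound the entropy of the supplies in any ball of radius $R$. Assign to each $R$ its own batch of $b_R\ge2\mathsf H_R/\epsilon_R^2$ looks. By Lemma A.1, choose $M_R$ so that any look in batch $R$ estimates the sums of $R$-local functions over disjoint $M_R$-node groups with total error at most $\epsilon_Rn$ w.h.p. Take $R_0$ from Proposition D.1 with accuracy $\epsilon/3$, and use the batches $R\le R_0$.

We claim that, for any $t$ and all large $n$, some test distinguishes $Q\le t$ from $Q\ge t+\epsilon n$ with worst-case error at most $e^{-c_2n}$.

Suppose not. By the finite minimax theorem, there are priors on the two hypotheses whose observation laws $P_0,P_1$ satisfy $\sum_o\min(P_0,P_1)(o)\ge e^{-c_2n}$. Let $\mathbb P$ be the equal mixture of the two experiments.

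Define a second joint law $\mathbb P^*$. Draw the observations with probability proportional to $\min(P_0,P_1)$, choose a hypothesis by a fair coin, and draw $z$ from that hypothesis's posterior. Then $\mathbb P^*\le e^{c_2n}\mathbb P$. Under $\mathbb P^*$, given any subset of the looks, the hypotheses are equally likely. So every such posterior has

$$\mathbb E|Q-\mathbb EQ|\ge\epsilon n/2.\tag{D.8}$$

Reveal a prefix of each batch, with independent lengths uniform on $\{0,\dots,b_R-1\}$. Call this information $\mathcal F$. Fix $R$, and let $\mathcal F'$ add the next look of batch $R$. Take groups and functions attaining $\operatorname{Coh}(R,M_R)$ under $\mathbb P^*(\cdot|\mathcal F)$. Let $X_J$ be the group sums, and $\hat X_J\in[-M_R,M_R]$ their estimates from the added look.

That look is fresh under $\mathbb P$. Because $\mathbb P^*\le e^{c_2n}\mathbb P$, we get $\mathbb E^*\sum_J|X_J-\hat X_J|\le2\epsilon_Rn$ for small $c_2$ and large $n$. Hence

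$$\mathbb E^*\sum_J\big|X_J-\mathbb E^*[X_J|\mathcal F']\big|\le4\epsilon_Rn .$$

By the chain rule, the added look carries average conditional information at most $\mathsf H_R/b_R$ about any ball of radius $R$. Pinsker's inequality then gives

$$\mathbb E^*\big|\mathbb E^*[\phi_v|\mathcal F']-\mathbb E^*[\phi_v|\mathcal F]\big|\le\epsilon_R .$$

So the posterior coherence has mean at most $5\epsilon_R$, and exceeds $1/R$ with probability at most $2^{-R-1}$. Some posterior therefore satisfies all the hypotheses of Proposition D.1. This contradicts (D.8) and proves the claim.

Finally, the range of $Q$ has length at most $2n$. Running these tests at thresholds spaced $\epsilon n$ apart estimates $Q$ within $2\epsilon n$ w.h.p. The family is estimable, and Theorem 3.2 applies. ∎
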